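\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\B}[1]{\boldsymbol{#1}}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Wh}{\widehat{\mathcal W}}
\newcommand{\im}{\mathrm{i}}

\title{Reprise: The Price of Griefing in Heterogeneous Fee Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
In the Resonance mechanism of Bahrani and Durvasula, informed brokers propose an allocation of transactions to compute nodes, with individual prices. One node that turns down its price cancels the whole proposal. We determine how much of this vulnerability can be removed by mechanisms that are truthful in expectation for users and nodes, and individually rational and budget-balanced in every realization, with no money from the brokers. Suppose that $f$ of the $n$ nodes bid above the brokers' forecast, where $n$ is large and $f$ is at most a small constant times $n$. The best fraction of the remaining agents' forecast welfare that can be guaranteed in all markets is $(\Theta(f/n))^{f/2}$. For one node this is $\Theta(1/\sqrt n)$. It falls to $\Theta(1/n)$ if the mechanism must be exactly efficient when the forecast is right, and to zero if the mechanism is deterministic.

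These rates are attained by \emph{Reprise}, a posted-price mechanism with a random list of fallback proposals. The matching impossibility holds even when all other agents bid exactly as forecast and the gains from trade are a constant fraction of the volume. Its proof shows that, when transactions compete for many of the same nodes and gains are a small constant fraction of costs, a mechanism can shift only an exponentially small probability from one transaction to another in response to those nodes' bids.
\end{abstract}

\section{Introduction}

Transaction fee mechanisms were first studied for a single chain selling a single resource \cite{tfm}. Networks that sell proving, inference or multi-party computation face a harder problem. Their nodes have different costs for different work, one transaction may need many nodes, and transactions may conflict. Such a market contains bilateral trade, so efficiency, truthfulness, voluntary participation and budget-balance cannot all hold when types are private \cite{MS}. Bahrani and Durvasula \cite{resonance} escape this impossibility with \emph{brokers} who know the types. In their mechanism, Resonance, brokers compete to propose an allocation with individual prices, and the winning proposal is executed if every user and node can accept it.

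A permissionless network cannot count on everyone bidding as the brokers expect. In Resonance one unexpected bid, honest or malicious, empties the block. Bahrani and Durvasula list this \emph{griefing} attack first among the obstacles to deployment. They state, leaving the details to future work, that a light modification recovers part of the surplus and keeps the other properties. The obvious repair is to try another proposal when the first is refused. But then a node may refuse a proposal because it prefers the next one, and truthfulness is lost. Can broker-based design survive a few bad bids?

Earlier work does not answer this question. Bayesian mechanisms recover half of the first-best gains from trade between buyers and sellers with independent priors \cite{bei,bergemann}, but that is an average-case guarantee under a weaker incentive notion. Mechanism design with predictions \cite{xulu} asks how performance degrades with a wrong forecast. The most general such work, by Balcan, Prasad and Sandholm \cite{balcan}, protects an agent by excusing it from the chosen outcome, which is not an option when the outcome needs that agent's work. Closest to our impossibility result are the theorems that force posted prices in trade between two agents: Hagerty and Rogerson \cite{HR} for one good, and Gerstgrasser et al.\ \cite{gerstgrasser} and Hagen and Hernando-Veciana \cite{hagen} for deterministic mechanisms with several units or goods. Roberts' theorem \cite{roberts} covers many agents, but only deterministic mechanisms with unrestricted values. We need to handle randomization, many agents, and multi-dimensional non-negative costs together.

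\subsection{Summary of Results}

We work in the model of \cite{resonance}, with the brokers' information summarized by a \emph{forecast} of all types. A \emph{holdout} is a user who bids below the forecast, or a node that asks more than the forecast for some bundle. A mechanism is \emph{admissible} if it is truthful in expectation, and individually rational and budget-balanced in every realization without charging the brokers. The benchmark is the best forecast welfare that can be obtained without the holdouts. Let $\rho^*(n,f)$ be the best fraction of this benchmark that admissible mechanisms can guarantee in every market with $n$ nodes, when at most $f$ nodes and any number of users hold out.

\begin{theorem}[The price of griefing]\label{thm:main}
There are absolute constants $n_0$ and $\zeta>0$ such that for all $n\ge n_0$ and $1\le f\le \zeta n$,
\[
\frac12\left(\frac{f}{en}\right)^{f/2}\;\le\;\rho^*(n,f)\;\le\;4\left(\frac{4f}{n}\right)^{f/2}.
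\]
For $f=1$, the best guarantee is $0$ among deterministic admissible mechanisms. It lies between $1/n$ and $4/n$ among admissible mechanisms that maximize welfare whenever the forecast is exactly right.
\end{theorem}

The impossibility covers any broker mechanism that is individually rational and budget-balanced, never charges its brokers, and is ``DSIC barring $B$'' in the sense of \cite{resonance}, however rich the brokers' messages are. Under those requirements, no deterministic modification of Resonance recovers positive welfare from one holdout in all markets.

The guarantee is attained by the Reprise mechanism. There are about $n^f$ possible sets of holdouts when $f$ is fixed, so guessing the set succeeds with probability about $n^{-f}$. Reprise achieves the square root of this. It draws a random shortlist of proposals, and allows a fallback only if each better proposal on the shortlist was refused by a node that has no part in the fallback. Letting excluded agents determine what the others are offered is a familiar device, for example from trade reduction \cite{mcafee}.

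Most of the work is in showing that nothing does better. The main step is a \emph{no-substitution theorem} (Theorem~\ref{thm:nosub}). Suppose that $r$ nodes are needed by every transaction and that gains are a small constant fraction of those nodes' costs. Then the probability of executing a transaction is, up to a small change in its own costs and an error $2^{-\Omega(r)}$, unaffected by what its nodes bid for the alternatives. Truthfulness makes the allocation probabilities solve John's ultrahyperbolic equation \cite{john}. The underlying symmetry of cross-derivatives was used for voting rules in \cite{barbera}. An argument in the style of Mailath and Postlewaite \cite{MP} shows that almost nothing is executed when costs are spread unevenly across nodes. We use the equation to carry this fact back to the forecast profile.

Finally, we identify conditions under which griefing is cheaper to prevent. If each transaction uses at most $k$ nodes, transactions can be dropped freely, forecast costs are monotone, and gains are a constant fraction of volume, then for fixed $f$ the guarantee is $\Omega(k^{-f/2})$ regardless of $n$ (Proposition~\ref{prop:committee}). The loss disappears if transactions use one node each and can be dropped freely. It also disappears if brokers cover deficits and no node bids below the forecast (Proposition~\ref{prop:vcg}).

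\section{The Heterogeneous Setting}\label{sec:model}

\paragraph{Agents and Their Types.}
There is a finite set $T$ of transactions, each identified with its user, and a set $N$ of $n$ nodes. User $t$ has a value $v_t\ge0$. Node $i$ has a cost function $c_i:2^T\to\mathbb R_{\ge0}$ with $c_i(\emptyset)=0$. We write $\B\theta$ for the profile of all types.

\paragraph{Allocations and Routings.}
An allocation $\alpha:T\to2^N$ gives node $i$ the bundle $\alpha^{-1}(i)=\set{t\mid i\in\alpha(t)}$. It \emph{involves} the set $T(\alpha)$ of executed transactions and the set $N(\alpha)$ of nodes with non-empty bundles. A market specifies a set $V$ of valid allocations, which contains the empty one. A \emph{routing} is a valid allocation together with payments $\pi(t)\ge0$ from users and $\phi(i)\ge0$ to nodes. Its \emph{margin} $\sum_t\pi(t)-\sum_i\phi(i)$ goes to the brokers.

\paragraph{Utilities and Welfare.}
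Agents are quasilinear and risk-neutral. The welfare of an allocation is
\[
\mc W(\alpha\mid\B\theta):=\sum_{t\in T(\alpha)}v_t-\sum_{i\in N}c_i(\alpha^{-1}(i)).
\]
It equals the margin plus the \emph{surplus}, which is the total utility of users and nodes.

\paragraph{Forecasts and Holdouts.}
A forecast is a type profile $\hat{\B\theta}=(\hat v,\hat c)$, and $\Wh(\alpha):=\mc W(\alpha\mid\hat{\B\theta})$. At a profile $\B\theta$, user $t$ is a holdout if $v_t<\hat v_t$, and node $i$ is a holdout if $c_i(X)>\hat c_i(X)$ for some $X$. Our benchmark is
\[
\OPT(\B\theta):=\max\set{\Wh(\alpha)\mid \alpha\in V\text{ involves no holdout at }\B\theta}.
\]

\section{Desired Properties in a Mechanism}\label{sec:properties}

A mechanism maps reported profiles to distributions over routings. It may depend on the market and the forecast in any way. We assume that its allocation probabilities are Borel functions of the reports.

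\begin{definition}[Admissibility]
A mechanism is \emph{admissible} if it has the following properties at all report profiles.
\begin{enumerate}
\item \emph{Budget-Balance:} The margin is non-negative with probability one.
\item \emph{Individual Rationality:} A truthful user or node has non-negative utility with probability one.
\item \emph{Incentive-Compatibility:} Reporting truthfully maximizes the expected utility of each user and node, whatever the others report.
\end{enumerate}
\end{definition}

DSIC barring $B$ \cite{resonance} asks that each true profile $\hat{\B\theta}$ have an equilibrium action profile for the brokers under which truth-telling is dominant for all types of users and nodes. Fixing those actions leaves a mechanism among users and nodes alone. It is admissible if, as in Resonance, truthful agents never lose and the margin is never negative. An impossibility for admissible mechanisms therefore applies to every such broker design.

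\begin{definition}[Resilience]
A mechanism is \emph{$(\rho,f)$-resilient} if its expected welfare is at least $\rho\cdot\OPT(\B\theta)$ at every profile $\B\theta$ at which at most $f$ nodes are holdouts. We let $\rho^*(n,f)$ be the supremum of the $\rho$ for which every market with $n$ nodes and every forecast have an admissible $(\rho,f)$-resilient mechanism.
\end{definition}

\section{The Reprise Mechanism: Description}\label{sec:spec}

\paragraph{Screening.}
Let $T'$ be the set of users whose bids are at least their forecast values. Users' bids play no further role.

\paragraph{Proposals.}
The mechanism uses a list of valid allocations $\alpha_1,\dots,\alpha_M$, chosen without reference to the nodes' bids, with $T(\alpha_k)\subseteq T'$ and $\Wh(\alpha_1)\ge\dots\ge\Wh(\alpha_M)\ge0$. \emph{Proposal $k$} is the routing with allocation $\alpha_k$ in which each executed transaction pays $\hat v_t$ and each node receives $\hat c_i(\alpha_k^{-1}(i))$. A node \emph{vetoes} a proposal if its reported cost for its bundle exceeds its payment.

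The \emph{standard list} has one entry for each $G\subseteq N$ with $|G|\le f$. This entry maximizes $\Wh$ among the valid allocations with $T(\alpha)\subseteq T'$ and $N(\alpha)\cap G=\emptyset$. The entry for $G=\emptyset$ comes first.

\paragraph{The Shortlist.}
With probability $1/2$, the shortlist is one uniformly random proposal. Otherwise, it contains each proposal independently with probability $1/\sqrt M$.

\paragraph{The Mechanism.}
Let $k$ be the first shortlisted proposal that no node vetoes. Reprise outputs proposal $k$ if every earlier shortlisted proposal is vetoed by some node \emph{outside} $N(\alpha_k)$. In all other cases it outputs the empty routing, with no payments.

\section{The Reprise Mechanism: Analysis}

\subsection{Budget-Balance and Individual Rationality}

\begin{lemma}\label{lem:bb}
Reprise is budget-balanced and individually rational. If it outputs proposal $k$ on truthful reports, the welfare is at least $\Wh(\alpha_k)$.
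\end{lemma}
\begin{proof}
The margin of proposal $k$ is $\Wh(\alpha_k)\ge0$. If the proposal is output, its users passed the screening and its nodes did not veto it, so truthful agents have non-negative utility. Welfare is margin plus surplus.
\end{proof}

\subsection{Incentive Compatibility}

\begin{lemma}\label{lem:ic}
For every outcome of Reprise's random choices, truth-telling is a dominant strategy for all users and nodes.
\end{lemma}
\begin{proof}
A user controls only whether it passes the screening. Failing gives utility zero, and passing gives either zero or $v_t-\hat v_t$. A truthful user passes exactly when $v_t\ge\hat v_t$.

Now fix a node $i$, the shortlist and the other reports. Call a shortlisted proposal $k$ \emph{available} if $i\in N(\alpha_k)$, no other node vetoes $k$, and every earlier shortlisted proposal is vetoed by a node outside $N(\alpha_k)$. Availability does not depend on $i$'s report. At most one proposal is available: if $k$ is, then every earlier one is vetoed by a node other than $i$. The output involves $i$ exactly when there is an available proposal and $i$ does not veto it. So $i$ faces at most one take-it-or-leave-it offer.
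\end{proof}

\subsection{Resilience}

\begin{theorem}[Resilience of Reprise]\label{thm:reprise}
For any list of $M$ proposals, if $\alpha_k$ involves no holdout, then the expected welfare of Reprise is at least $\Wh(\alpha_k)/(2\sqrt M)$. With the standard list and $1\le f\le n$, Reprise is $\big(\frac12(f/(en))^{f/2},f\big)$-resilient.
\end{theorem}
\begin{proof}
Let $q\ge1$ be the number of proposals among $1,\dots,k$ that no node vetoes. By Lemma~\ref{lem:bb}, it suffices to output one of them with probability $1/(2\sqrt M)$. A uniformly random proposal is one of them with probability $q/M$.

Consider the second kind of shortlist, and let $p=1/\sqrt M$. With probability $p(1-p)^{q-1}\ge p-(q-1)/M$, it contains $k$ and none of the other $q-1$. Every earlier shortlisted proposal is then vetoed. Only holdouts veto, and they lie outside $N(\alpha_k)$, so $k$ is output. The average of the two probabilities is at least $p/2$.

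The standard list has $M\le(en/f)^f$ entries. Its entry for the set of holdout nodes involves no holdout and has forecast welfare $\OPT(\B\theta)$.
\end{proof}

When transactions use few nodes, a much shorter list suffices.

\begin{proposition}[Small committees]\label{prop:committee}
Suppose that valid allocations assign each transaction to at most $k$ nodes, that dropping transactions preserves validity, and that forecast costs are monotone. For each $\beta\in(0,1]$ and $f\ge1$, Reprise with a suitable random list has expected welfare at least $\frac1{10}(\beta/2k)^{f/2}\,\OPT(\B\theta)$ whenever at most $f$ nodes hold out and some allocation $\alpha$ attaining $\OPT(\B\theta)$ has $\Wh(\alpha)\ge\beta\sum_{t\in T(\alpha)}\hat v_t$.
\end{proposition}
\begin{proof}
Let $p=\beta/2k$ and $M=\lceil p^{-f}\rceil\le2p^{-f}$. Draw $M$ independent sets $G$, each containing each node independently with probability $p$, and define their entries as in the standard list. With probability at least $1-1/e$, some set contains all holdout nodes. In the first such set, the other nodes still appear independently with probability $p$. Drop from $\alpha$ the transactions that use a node of this set. Costs do not rise, and the expected value lost is at most $kp\sum_{t\in T(\alpha)}\hat v_t\le\Wh(\alpha)/2$. The entry for this set thus has expected forecast welfare at least $\OPT(\B\theta)/2$. Now apply Theorem~\ref{thm:reprise} and $(1-1/e)/(4\sqrt2)>1/10$.
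\end{proof}

\subsection{Optimality}

In a \emph{committee market}, each transaction $t$ can run only on a given set of nodes $N_t$, each node can run one transaction, and an even number $r>0$ of designated nodes, the \emph{hubs}, belong to every $N_t$. At most one transaction can therefore be executed. Such a market satisfies the structural assumptions of Proposition~\ref{prop:committee} with $k=n$ when costs are additive.

We fix the users' bids and consider only additive costs, written $c=(c_i(t))_{i,t}$. The irrelevant entries $c_i(t)$ with $i\notin N_t$ are always set to $1$. For a given mechanism, $x_t(c)$ is the probability that $t$ is executed. Let $w_t(c):=v_t-\sum_{i\in N_t}c_i(t)$. Budget-balance and individual rationality make welfare non-negative in every realization, so an admissible mechanism satisfies
\begin{equation}\label{eq:solvent}
w_t(c)<0\quad\Longrightarrow\quad x_t(c)=0.
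\end{equation}
Call $c$ \emph{$\mu$-thin} if, for every $t$, we have $w_t(c)\le\mu r$ and each hub's cost for $t$ is at least $1/2$.

\begin{theorem}[No substitution]\label{thm:nosub}
There are absolute constants $\mu\in(0,1/50)$, $\nu>0$ and $r_0$ with the following property. Take an admissible mechanism for a committee market with $r\ge r_0$ hubs, a transaction $t$, and $\mu$-thin profiles $c,c'$ such that
\begin{itemize}
\item every hub $i$ has $c_i'(t)\le c_i(t)-\mu/2$; and
\item every other node $i$ either has $c_i'=c_i$, or lies in $N_t$ and has $c_i'(t)<c_i(t)$.
\end{itemize}
Then $x_t(c')\ge x_t(c)-2^{-\nu r}$.
\end{theorem}

The nodes that change their bids may also make a competing transaction much better than $t$, or withdraw their objections to all the competitors. The theorem says that $t$ keeps its probability regardless. We prove it in Appendix~\ref{sec:nosub}, and use it here to show that Reprise is optimal.

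\begin{theorem}[Optimality]\label{thm:lower}
There are absolute constants $n_0$ and $\zeta>0$ such that for $n\ge n_0$ and $1\le f\le\zeta n$, some committee market with $n$ nodes and some forecast have the following properties. All forecast costs are $1$, and all transactions have the same forecast welfare $w=\Theta(n)$. For every admissible mechanism there is a profile $\B\theta$, differing from the forecast at only $f$ nodes, at which $\OPT(\B\theta)=w$, the probability of executing anything is at most $3(4f/n)^{f/2}$, and the expected welfare is at most $4(4f/n)^{f/2}w$.
\end{theorem}
\begin{proof}
Take $r=2\lfloor n/4\rfloor$ hubs, and call the other nodes \emph{ordinary}. Let $\mc G$ be the family of all sets of $f$ ordinary nodes, and $M=|\mc G|\ge(n/2f)^f$. Put
\[
w=\mu r/4,\qquad \eta=\mu r/(12n),\qquad \epsilon=2^{-\nu r}.
\]
Each $G\in\mc G$ names a transaction with committee $N\setminus G$ and value $n-f+w$. In all profiles below, hubs have costs at least $1-\mu/2$ and ordinary nodes have costs at least $1-2\eta$. Every transaction then has welfare at most $w+\mu r/2+2\eta n\le\mu r$, so these profiles are $\mu$-thin.

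For $L\subseteq\mc G$ and an ordinary node $i$, define for $G\not\ni i$
\[
c_i^L(G):=\begin{cases}1-\eta&G\in L,\\ 2n&G\notin L.\end{cases}
\]
For $F\in L$, let $c^{F,L}$ be the profile in which each $i\in F$ bids $c_i^L$ and all other nodes bid as forecast. Any $G\ne F$ needs a node of $F$, so by \eqref{eq:solvent} only transactions in $L$ are executed at $c^{F,L}$. We bound the probability of $F$ itself and that of the rest of $L$ separately.

\begin{claim}\label{claim:exclude}
For every $L$, we have $\sum_{F\in L}x_F(c^{F,L})\le1+|L|\epsilon$.
\end{claim}
\begin{proof}
Let $c^L$ be the profile in which every ordinary node $i$ bids $c_i^L$ and the hubs bid $1-\mu/2$ for everything. In passing from $c^{F,L}$ to $c^L$, the nodes of $F$ keep their bids and all other nodes lower their costs for $F$. By Theorem~\ref{thm:nosub}, $x_F(c^{F,L})\le x_F(c^L)+\epsilon$. The numbers $x_F(c^L)$ sum to at most one.
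\end{proof}

For $H\subsetneq F$, let $c^{F,H,L}$ be the following profile. Each $i\in H$ bids $c_i^L$. The nodes of $F\setminus H$ bid $1-2\eta$ and the hubs bid $1-\mu/2$ for everything they can run. The other nodes bid as forecast. If $G\in L$ and $G\cap F=H$, then $F\setminus H$ lies in the committee of $G$, and Theorem~\ref{thm:nosub} gives
\begin{equation}\label{eq:compare}
x_G(c^{F,L})\le x_G(c^{F,H,L})+\epsilon .
\end{equation}

Now let $L$ contain each member of $\mc G$ independently with probability $p$. The bid $c_i^L$ says nothing about the sets that contain $i$. Hence, for $G\neq F$ with $G\cap F=H$, the profile $c^{F,H,L}$ is independent of the event $\set{F,G\in L}$. For each $F$, it follows that
\[
\E\Big[\sum_{G\ne F}\mathbf 1[F,G\in L]\;x_G(c^{F,G\cap F,L})\Big]
=p^2\sum_{H\subsetneq F}\E\Big[\sum_{G:\,G\cap F=H}x_G(c^{F,H,L})\Big]\le2^fp^2 .
\]
Combining this with Claim~\ref{claim:exclude} and \eqref{eq:compare},
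\[
\E\Big[\sum_{F\in L}\sum_{G\in\mc G}x_G(c^{F,L})\Big]\le1+2^fp^2M+\epsilon M\,\E|L| .
\]
Since $\E|L|=pM$, there are $L$ and $F\in L$ with
\[
\sum_Gx_G(c^{F,L})\le\frac1{pM}+2^fp+\epsilon M .
\]
Take $p=(2^fM)^{-1/2}$. If $\zeta$ is small enough, then $M^{3/2}\le(en/f)^{3f/2}\le1/\epsilon$. The right-hand side is then at most $3\sqrt{2^f/M}\le3(4f/n)^{f/2}$. At $c^{F,L}$, every transaction has welfare at most $w+\eta n=4w/3$, and transaction $F$ involves no holdout.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:bb} and~\ref{lem:ic} and Theorems~\ref{thm:reprise} and~\ref{thm:lower} give the bounds on $\rho^*(n,f)$. For $f=1$ and $n>36$, the probability in Theorem~\ref{thm:lower} is less than one, so a deterministic mechanism executes nothing.

It remains to treat exact efficiency. Run Reprise on the standard list for $f=1$, but shortlist only the entries for $\emptyset$ and $\set j$, where $j$ is a uniformly random node. If no node holds out, the first entry is output. If $j$ is the only holdout node, then either the first entry is output, or $j$ vetoes it and the second is output. This mechanism is admissible, exactly efficient at the forecast, and $(1/n,1)$-resilient.

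For the converse, take the market of Theorem~\ref{thm:lower} with $f=1$, and add a transaction $t_0$ with committee $N$, forecast costs $1$ and value $n+\mu r/3$. Take $L=\mc G$ and $c_i^L(t_0)=2n$. All the profiles above remain $\mu$-thin, since $\frac13+\frac12+\frac16=1$. Exact efficiency requires $x_{t_0}=1$ at the forecast. Theorem~\ref{thm:nosub} then gives $x_{t_0}(c^{F,\emptyset,L})\ge1-\epsilon$. By \eqref{eq:solvent} and \eqref{eq:compare}, transactions other than $F$ have total probability at most $(M+1)\epsilon$ at $c^{F,L}$. By Claim~\ref{claim:exclude}, some $F$ has $x_F(c^{F,L})\le1/M+\epsilon$. Since $n/2\le M\le n$, the total is at most $3/n$ for large $n$. The expected welfare is thus at most $4w/n$, while the benchmark is $w$.
\end{proof}

\subsection{Tractability}

Given the shortlist, Reprise makes one comparison for each user, and one for each node in each shortlisted proposal, followed by a scan of the vetoes. The shortlist has expected length at most $\sqrt M$. It can be drawn before the proposals are computed, so against one holdout the brokers need to solve only $O(\sqrt n)$ allocation problems in expectation.

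\section{Practical Considerations and Future Work}\label{sec:conclusion}

\paragraph{Single-Node Transactions and Bonded Brokers.}
The hard markets use transactions that need many nodes, and the proof uses the fact that nobody covers a deficit. Both features matter, as a standard affine maximizer shows. Let
\[
\Delta:=\sum_{i\in N}\max_{X\subseteq T}\big(\hat c_i(X)-c_i(X)\big)\ge0
\]
measure how far nodes bid \emph{below} the forecast.

\begin{proposition}\label{prop:vcg}
In every market there is a deterministic, incentive-compatible and individually rational mechanism with welfare at least $\OPT(\B\theta)-(n-1)\Delta$ and margin at least $-(n-1)\Delta$, for any number of holdouts. If valid allocations assign each transaction to at most one node and dropping transactions preserves validity, there is an admissible $(1,n)$-resilient mechanism.
\end{proposition}
\begin{proof}
Let $d=n$ for the first statement and $d=1$ for the second. Screen and charge users as in Reprise. Among valid allocations with $T(\alpha)\subseteq T'$, choose $\alpha$ to maximize
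\[
\Psi(\alpha):=\Wh(\alpha)/d+z(\alpha),\qquad z(\alpha):=\sum_i(\hat c_i-c_i)(\alpha^{-1}(i))\le\Delta .
\]
Let $\Psi^*$ be the maximum, and $\Psi^*_{-i}\ge0$ the maximum over allocations that leave $i$ idle. Pay $i$ its reported cost plus $\Psi^*-\Psi^*_{-i}$. These are Groves payments, so the mechanism is truthful, and it is individually rational.

The nodes' total utility is at most $d\Psi^*$. For $d=n$ this is immediate. For $d=1$, $\Psi(\alpha)$ is a sum of one term per node, and dropping $i$'s bundle removes only $i$'s term. The fees minus the costs equal $\Wh(\alpha)+z(\alpha)=d\Psi^*-(d-1)z(\alpha)$. So the margin is at least $-(d-1)\Delta$. Welfare is at least fees minus costs, and $d\Psi^*\ge\OPT(\B\theta)$ because $z\ge0$ on allocations that involve no holdout.
\end{proof}

Bids above the forecast thus cost a bonded broker nothing in deficit. Its exposure comes entirely from nodes that bid below the forecast.

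\paragraph{Surplus and Ordinary Operation.}
Surplus is at most welfare in an admissible mechanism, so our impossibility results apply to surplus too. Our positive results concern welfare. To pass some of it on, each proposal can divide a fraction $\beta$ of its forecast welfare among its nodes. Reprise remains admissible, and its guarantee is multiplied by $1-\beta$. Likewise, shortlisting only the first proposal with probability $1-p$ gives a $1-p$ fraction of the benchmark when no node holds out, and multiplies the guarantee by $p$.

\paragraph{Broker Incentives.}
We have taken the forecast and the list as given. Reprise is admissible however they are chosen, provided that they do not use the bids beyond the screening. We have not designed a competition that rewards brokers for good fallback proposals.

\paragraph{Large Markups.}
The constants $\mu$ and $\zeta$ are small, and we have not optimized them. Our results leave open the price of griefing in markets where every transaction is worth, say, twice its cost. They also leave open the effect of requiring individual rationality and budget-balance only in expectation, in which case \eqref{eq:solvent} can fail.

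\appendix
\section{On Substitution Between Transactions}\label{sec:nosub}

This section proves Theorem~\ref{thm:nosub}. We vary the hubs' costs in four ways. A \emph{level} $s_1$ lowers every hub's cost for $t$. A \emph{tilt} $y_1$ lowers this cost for a random half of the hubs and raises it for the other half. A level $s_2$ and a tilt $y_2$ do the same for all other transactions at once. Let $D$ be the effect that the other transactions have on the probability of $t$. When both tilts are large enough, the cheap hubs can claim more in information rents than the transactions are worth, so almost nothing is executed and $D$ is tiny. Truthfulness and \eqref{eq:solvent} force $D$ to vary so smoothly with the tilts that it is also tiny when there is no tilt.

Some exponentially small error is unavoidable. Suppose that all $n$ nodes are hubs and all users face the same posted price $v$. Let $W=\max\set{0,\max_t\big(v-\sum_ic_i(t)\big)}$, where $t$ ranges over the users who accept. Execute a maximizer with probability $(W/v)^{n-1}$, and in that case pay each node its cost plus $W/n$. A node's expected utility $W^n/(nv^{n-1})$ is convex in its costs with subgradient $-x$, so this mechanism is admissible. When $W/v$ is a constant, it moves probability $2^{-O(n)}$ to whichever transaction is best.

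\subsection{Analysis of John's Equation}

Throughout, $C$ denotes an absolute constant that may change from line to line. Let $Q=[-11,11]^4$, with coordinates $(s_1,y_1,s_2,y_2)$, and let
\[
P:=\partial_{s_1}\partial_{y_2}-\partial_{s_2}\partial_{y_1}.
\]
A smooth real function $Y$ on $Q$ is a \emph{one-sided solution} if $PY=0$, and $Y=0$ wherever $\min\set{s_1,s_2}\le-2$. Partial derivatives of one-sided solutions are one-sided solutions.

Fix an integer $m\ge1$. Let $\kappa$ be the density of the average of $m$ independent uniform variables on $[-\frac1{20},\frac1{20}]$. It is symmetric and unimodal, and its Fourier transform satisfies $|\widehat\kappa(\sigma)|\le\min\set{1,(20m/|\sigma|)^m}$. The cutoffs and iterations in the next proof are standard in the study of analytic singularities \cite[Chapter~8]{hormander}.

\begin{lemma}[Continuation along a tilt]\label{lem:continuation}
Let $Y$ be a one-sided solution whose partial derivatives of orders $0$ through $5$ are bounded by $\Gamma$. Fix $s_1,s_2,y_2\in[-2,2]$, and let $g(y)=\int\kappa(u)Y(s_1-u,y,s_2,y_2)\,du$. Then for every $\delta\in(0,1]$,
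\[
|g(0)|\le11^m\max_{y\in[\delta/2,\delta]}|g(y)|+\Gamma(C\delta)^m .
\]
The same holds with the indices $1$ and $2$ exchanged.
\end{lemma}
\begin{proof}
Exchanging the indices only changes the sign of $P$, so we prove the first statement. We may take $\Gamma=1$. Write $\xi=(\sigma_1,\tau_1,\sigma_2,\tau_2)$ for the Fourier variable.

\begin{claim}\label{claim:fourier}
Let $U$ be a one-sided solution with $|U|\le1$. Let $\psi$ be smooth and supported in $[-4,4]^4$, with derivatives of each order $j\le2m$ bounded by $(Cm)^j$. If $|\tau_1|\ge\max\set{2|\sigma_1|,m}$, then $|\widehat{\psi U}(\xi)|\le(Cm/|\tau_1|)^m$.
\end{claim}
\begin{proof}
For $z\in[-7,7]^4$, let $Z(z)=\int\psi(z'-z)e^{-\im\xi\cdot z'}U(z')\,dz'$, so that $Z(0)=\widehat{\psi U}(\xi)$. The derivatives of $Z$ of order $j\le2m$ are bounded by $8^4(Cm)^j$. Also, $Z$ vanishes wherever its $s_1$- or $s_2$-coordinate is at most $-6$. The equation $PU=0$ becomes
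\begin{equation}\label{eq:conjugate}
(P+\im\Lambda-p)Z=0,
\end{equation}
where $\Lambda=\tau_2\partial_{s_1}-\sigma_2\partial_{y_1}-\tau_1\partial_{s_2}+\sigma_1\partial_{y_2}$ and $p=\sigma_1\tau_2-\sigma_2\tau_1$. Let $\tau=\max\set{|\tau_1|,|\tau_2|}$.

\smallskip\noindent\textbf{Case} ($|\sigma_2|\le\tau$).
For one choice of sign, the vector $d=\pm(\tau_2,-\sigma_2,-\tau_1,\sigma_1)/\tau$ has its $s_1$- or $s_2$-coordinate equal to $-1$. All its coordinates lie in $[-1,1]$. For $u\in[0,7]$, put $Z_j(u)=(P^jZ)(ud)$. Then $Z_j(7)=0$, and \eqref{eq:conjugate} gives $\pm\im\tau Z_j'-pZ_j=-Z_{j+1}$. Since $p$ is real, the integrating factor has modulus one, and so $|Z_j(u)|\le\tau^{-1}\int_u^7|Z_{j+1}|$. Iterating $m$ times,
\[
|Z(0)|\le\frac{(7/\tau)^m}{m!}\cdot8^4\,2^m(Cm)^{2m}\le\left(\frac{Cm}{|\tau_1|}\right)^m .
\]

\noindent\textbf{Case} ($|\sigma_2|>\tau$).
Here $|p|\ge|\sigma_2||\tau_1|/2$, and each coefficient of $\Lambda$ is at most $|\sigma_2|$ in absolute value. By \eqref{eq:conjugate}, $Z=p^{-m}(P+\im\Lambda)^mZ$. Since $m\le|\sigma_2|$,
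\[
|Z(0)|\le8^4\left(\frac{2(Cm)^2+4|\sigma_2|Cm}{|\sigma_2||\tau_1|/2}\right)^m\le\left(\frac{Cm}{|\tau_1|}\right)^m . \qedhere
\]
\end{proof}

Convolve the indicator of $[-\frac72,\frac72]^4$ with $2m+5$ copies of a fixed smooth density, rescaled to a cube of half-width $1/(4m+10)$. The result $\chi$ equals $1$ on $[-3,3]^4$ and is supported in $[-4,4]^4$. Placing at most one derivative on each copy shows that its derivatives of order $j\le2m+5$ are bounded by $(Cm)^j$.

By the product rule, each derivative of $\chi Y$ of order at most $5$ is a sum of boundedly many terms $(Cm)^5\psi U$, with $\psi$ and $U$ as in the claim. Hence
\[
(1+|\xi|)^5\,|\widehat{\chi Y}(\xi)|\le
\begin{cases}
(Cm/|\tau_1|)^m&\text{if }|\tau_1|\ge\max\set{2|\sigma_1|,m},\\
C^m&\text{otherwise.}
\end{cases}
\]
In the second case, $|\tau_1|^m|\widehat\kappa(\sigma_1)|\le(Cm)^m$. So for every $\xi$,
\[
|\tau_1|^m\,|\widehat\kappa(\sigma_1)|\,|\widehat{\chi Y}(\xi)|\le(Cm)^m(1+|\xi|)^{-5}.
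\]
The right-hand side is integrable on $\mathbb R^4$. Replacing $Y$ by $\chi Y$ does not change $g$ near $[0,1]$, so Fourier inversion gives $|g^{(m)}|\le(Cm)^m$ on $[0,1]$.

Finally, interpolate $g$ at the $m$ points $\delta(m+k)/2m$, for $k=1,\dots,m$. The interpolation error at $0$ is at most $(Cm)^m\delta^m/m!\le(C\delta)^m$. The absolute values of the Lagrange coefficients at $0$ sum to at most
\[
\sum_{k=1}^m\frac{(2m)^{m-1}}{(k-1)!\,(m-k)!}=\frac{(4m)^{m-1}}{(m-1)!}\le11^m. \qedhere
\]
\end{proof}

\subsection{Failure of Substitution in Committee Markets}

\begin{proof}[Proof of Theorem~\ref{thm:nosub}]
Let $\delta\in(0,1)$ be a small absolute constant, chosen in Claim~\ref{claim:untilt}. The constants $C$ will not depend on it. Put $\mu=\delta/1000$ and $I=[\delta/2,\delta]$. Choose $\nu>0$ with $\delta^{2\nu}>\sqrt{3/4}$, and put $m=\lfloor2\nu r\rfloor$ and $\omega=2^{-m}$. We take $r$ large in terms of these constants. In particular, $2(3/4)^{r/2}\le\delta^m$ and $\omega\le1/40$.

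\paragraph{Consequences of Truthfulness.}
A node's expected utility from truthful bidding is a convex function of its costs, with subgradient $-x$ on the transactions it can run. Hence, if $c$ and $\tilde c$ differ only at node $i$,
\begin{equation}\label{eq:wmon}
\sum_{t':\,i\in N_{t'}}\big(c_i(t')-\tilde c_i(t')\big)\big(x_{t'}(\tilde c)-x_{t'}(c)\big)\ge0 .
\end{equation}
Call a profile \emph{solo} if every transaction other than $t$ has negative welfare. By \eqref{eq:solvent} and \eqref{eq:wmon}, we have the following.
\begin{itemize}
\item[($*$)] If two solo profiles differ at one node of $N_t$, whose cost for $t$ is strictly lower in the second, then $x_t$ is at least as large in the second.
\end{itemize}

\paragraph{Smoothing.}
Fix a $\mu$-thin profile $c$. Give each hub $i$ a discount $a_i<1/2$ on its cost for $t$, and a discount $b_i<1/2$ on its cost for every other transaction. Discounts may be negative. Let $x_1(a,b)$ be the resulting probability of $t$, and $x_2(a,b)$ the total probability of the other transactions. As a function of $(a_i,b_i)$, the pair $(x_1,x_2)$ is almost everywhere the gradient of hub $i$'s utility, which is Lipschitz. By Fubini's theorem,
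\begin{equation}\label{eq:symmetry}
\partial_{b_i}x_1=\partial_{a_i}x_2
\end{equation}
as distributions in the $2r$ variables.

Let $e\in\set{\pm1}^r$ be uniform among the sign vectors with sum zero. Let the $2r$ noise variables $\ell_i,\ell_i'$ be independent of $e$ and of each other, with a fixed smooth density supported in $[-1,1]$. For $(s_1,y_1,s_2,y_2)\in Q$, set
\begin{equation}\label{eq:discounts}
a_i=\mu s_1+e_iy_1/50+\mu\omega\ell_i,\qquad b_i=\mu s_2+e_iy_2/50+\mu\omega\ell_i'.
\end{equation}
These discounts are below $1/2$. Let $X_1=\E\,x_1(a,b)$ and $X_2=\E\,x_2(a,b)$. They are smooth on $Q$. Differentiating the noise density bounds their derivatives of order at most $5$ by $C(r/\mu\omega)^5$. For large $r$ this is at most $\Gamma/2$, where $\Gamma:=64^m$.

By \eqref{eq:symmetry}, $\partial_{s_2}X_1=\partial_{s_1}X_2$ and $\partial_{y_2}X_1=\partial_{y_1}X_2$. Therefore $PX_1=0$. The tilts leave total costs unchanged, so thinness and \eqref{eq:solvent} give $X_1=0$ for $s_1\le-2$, and $X_2=0$ for $s_2\le-2$. In the latter region, the two identities show that $X_1$ equals a function $X_0(s_1,y_1)$ of its first two arguments. Hence
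\[
D:=X_1-X_0
\]
is a one-sided solution whose derivatives of orders $0$ through $5$ are bounded by $\Gamma$.

\begin{claim}\label{claim:tilt}
If $s_1,s_2\in[-3,3]$ and $y_1,y_2\in I$, then $X_1$, $X_0$ and $|D|$ are at most $\delta^m$.
\end{claim}
\begin{proof}
Fix the noise, and let $e$ in \eqref{eq:discounts} range over all sign vectors. Let $q(e)=y_1x_1+y_2x_2$, and let $\bar q_k$ be its average over the vectors with $k$ plus signs. At such a vector, the expected welfare is at most
\[
5\mu r(x_1+x_2)+\frac{2k-r}{50}\,q(e)\le\frac{2k-r/2}{50}\,q(e),
\]
where we used $x_1+x_2\le2q(e)/\delta$. By budget-balance and individual rationality, this bounds the total utility of the hubs with plus signs.

Such a hub $i$ could bid as if its sign were minus, producing a vector $e^i$. Individual rationality for the minus type shows that this would earn it at least $\frac2{50}q(e^i)$. Its truthful utility is no smaller. Summing over these $k$ hubs and averaging over $e$ gives
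\[
2k\,\bar q_{k-1}\le(2k-r/2)\,\bar q_k .
\]
Thus $\bar q_{k-1}\le\frac34\bar q_k$ for $r/2<k\le r$. Since $\bar q_r\le\delta$, we get $\bar q_{r/2}\le\delta(3/4)^{r/2}$. Averaging over the noise gives $X_1\le2(3/4)^{r/2}\le\delta^m$. Taking $s_2=-3$ gives the bound on $X_0$. Both are non-negative, which gives the bound on $|D|$.
\end{proof}

\begin{claim}\label{claim:untilt}
If $\delta$ is small enough, then $\left|\int\kappa(u)D(\pm\tfrac1{10}-u,0,0,0)\,du\right|\le2^{-m}$.
\end{claim}
\begin{proof}
We first remove the tilt $y_2$. Fix $s_1\in[-1,1]$ and $y_1\in I$. Apply Lemma~\ref{lem:continuation} to $D$ with the indices exchanged. Together with Claim~\ref{claim:tilt}, it gives
\[
\int\kappa(u)X_1(s_1,y_1,-u,0)\,du\le\delta^m+11^m\delta^m+\Gamma(C\delta)^m\le(C\delta)^m .
\]
Let $h=X_1(s_1,y_1,0,0)\in[0,1]$. The function $X_1$ is non-negative and $\Gamma$-Lipschitz in $s_2$, so it is at least $h/2$ for $|u|\le h/2\Gamma$. By unimodality, $\kappa$ gives this interval mass at least $h/\Gamma$. Hence $h^2\le2\Gamma(C\delta)^m$, and so
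\[
|D(s_1,y_1,0,0)|\le(C\sqrt\delta)^m\qquad\text{for all }s_1\in[-1,1],\ y_1\in I.
\]
We now remove the tilt $y_1$. Lemma~\ref{lem:continuation}, applied at $s_1=\pm\frac1{10}$ and $s_2=y_2=0$, bounds the integral in the claim by $11^m(C\sqrt\delta)^m+\Gamma(C\delta)^m\le(C\sqrt\delta)^m$. Choose $\delta$ with $C\sqrt\delta\le1/2$.
\end{proof}

\paragraph{Removing the Smoothing.}
Let $K$ exceed every value, and every cost in $c$ and $c'$, by at least one. Let $c[\beta]$ be the solo profile obtained from $c$ by giving each hub the discount $\beta$ on $t$ and setting its other costs to $K$.

For $s_1\in[\frac1{20},\frac3{20}]$ and $y_1=s_2=y_2=0$, the discounts in \eqref{eq:discounts} satisfy $\mu/40\le a_i<\mu/5$ and $|b_i|\le\mu\omega$. Apply them to $c$ one hub at a time. By \eqref{eq:wmon}, each step lowers $x_t$ by at most $|b_i|/a_i\le40\omega$. So
\[
x_t(c)\le X_1(s_1,0,0,0)+40r\omega .
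\]
Next, $X_0(s_1,0)=X_1(s_1,0,-3,0)$ is an average of $x_t$ over solo profiles with $a_i<\mu/5$. Change each of these to $c[\mu/5]$, one hub at a time. The profiles stay solo, so ($*$) gives $X_0(s_1,0)\le x_t(c[\mu/5])$.

For $s_1\in[-\frac3{20},-\frac1{20}]$, the same arguments give $x_t(c)\ge X_1(s_1,0,0,0)-40r\omega$ and $X_0(s_1,0)\ge x_t(c[-\mu/5])$. Integrating against $\kappa$ and using Claim~\ref{claim:untilt},
\begin{equation}\label{eq:sandwich}
x_t(c[-\mu/5])-(40r+1)2^{-m}\;\le\;x_t(c)\;\le\;x_t(c[\mu/5])+(40r+1)2^{-m}.
\end{equation}
The same holds for $c'$.

Finally, change $c[\mu/5]$ to $c'[-\mu/5]$ one node at a time. Every intermediate profile is solo, because the hubs' other costs equal $K$ throughout. Every node that changes lies in $N_t$ and strictly lowers its cost for $t$; for the hubs, this is because $\mu/2>2\mu/5$. By ($*$), $x_t(c[\mu/5])\le x_t(c'[-\mu/5])$. With \eqref{eq:sandwich} for both profiles, we conclude that for large $r$,
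\[
x_t(c)-x_t(c')\le2(40r+1)2^{-m}\le2^{-\nu r}. \qedhere
\]
\end{proof}

\end{document}
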